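# Sparse Noise in Plain Sight: A Per-Record Privacy Threshold for All Iterates of EANA on Random Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Embedding-aware noise addition (EANA) keeps private training sparse by perturbing only the embedding rows that a batch uses. Its published guarantee covers the final model under a linear loss. Once intermediate models are visible, EANA is considered unprotected, since they show which rows were used. We determine when this is true for random data, up to factors $n^{o(1)}$.

We consider about $n$ independent records, each using one item from each of a fixed number of polynomial-size tables. Item popularity is arbitrary, and the items of a record are independent up to a factor $n^{o(1)}$. Training uses Poisson batches of size $n^{\Omega(1)}$, a constant noise multiplier and $o(\log n)$ epochs. An explicit number $\Delta(x)$ estimates how often per epoch the other records touch all rows of a record $x$ by chance.

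If $\Delta(x)\ge n^{\Omega(1)}$, the entire trajectory of EANA is per-instance differentially private for $x$, with $\varepsilon=\Delta(x)^{-1/2+o(1)}$ and any inverse-polynomial $\delta$. This requires a regularity condition that almost all records satisfy. It holds for every loss and model dimension, against an adversary who knows all other records. If $\Delta(x)\le n^{-\Omega(1)}$, no amount of noise helps. Once $x$ has been sampled a constant number of times, a polynomial-time attacker who knows only the item popularities can recover its rare items as a linked set.

## KEYWORDS

differential privacy, embedding models, sparse gradients, reconstruction attacks, hypergraph matchings

## 1 INTRODUCTION

Most parameters of a large recommendation model lie in embedding tables, and a training step uses few of their rows. Differentially private SGD (DP-SGD) [1] loses this sparsity because it perturbs every parameter. Berlowitz et al. [3] proposed EANA, which leaves unused rows alone, and measured a 54-fold speedup over DP-SGD.

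The speedup comes with a weaker threat model. DP-SGD protects against an adversary who sees every iterate. The authors of EANA give up on this adversary, and they prove a data-dependent bound for the final model after one pass with a linear loss. Two questions remain. Does EANA protect any record when a deep model is trained in view of the adversary? When it fails, does it reveal only the items in each batch, or also which items belong to the same record?

We show that on random data one quantity answers both questions. Suppose there are $n$ records, batches have expected size $B$, and item $j$ has popularity $\mu(j)$. For a record $x$ with items $x_1,\dots,x_s$, define its *cover number*

$$\Delta(x)=\frac nB\prod_{i=1}^s\min\{1,B\mu(x_i)\}.\tag{1}$$

It is easy to see that a small cover number is dangerous. It is much less clear that a large one is safe. An adversary who knows the other records can ask whether *any* plausible batch of them explains the observed update. That question concerns perfect matchings in a hypergraph, and another explanation may have to replace many records at once. The gradients supply further evidence, and they depend on the data through all earlier steps.

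Our **key contributions** follow. They hold in the random-data model of Section 2.3. We summarize them for fixed $s$, constant noise, $B=n^{\Omega(1)}$, items that are independent up to a factor $n^{o(1)}$, and between one and $o(\log n)$ epochs.

- We prove that all iterates of EANA together satisfy per-instance privacy with $\varepsilon=\Delta(x)^{-1/2+o(1)}$, for every regular record with $\Delta(x)\ge n^{\Omega(1)}$. The model may be non-convex and have dense layers (Theorem 3.1).
- We show that this exponent is optimal whenever the product in (1) is polynomially small, and that membership is revealed when $\Delta(x)\le n^{-\Omega(1)}$ (Theorem 4.1).
- In the latter range, we reconstruct the rare items of every record that is sampled a sufficiently large constant number of times. The attack works at every noise level and, with high probability, has no false positives (Theorem 4.2).
- For uniform tables in which each item occurs about $N$ times, we locate the largest safe saving in rows written per step at $N^{1/(s-1)}$, up to factors $n^{o(1)}$ (Corollary 4.3).

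**Related Work:** Several methods obtain worst-case privacy by changing the algorithm. Zhang et al. [15] and Ghazi et al. [6] select privately which rows to update, and Ghazi et al. [5] prove nearly dimension-free rates for sparse gradients. LazyDP [9] reproduces the final model of DP-SGD by postponing noise. We know of no earlier guarantee for the visible trajectory of EANA itself.

Melis et al. [10] observed that embedding gradients disclose the items in a batch. Our reconstruction attack is a relative of the statistical disclosure attack on mix networks [4]. Messaging systems resist such attacks by adding cover traffic [12]. Here the only cover comes from real records, all known to the adversary.

Our counting argument borrows two ideas. Moving uncovered vertices one at a time comes from the solution of Shamir's problem by Johansson, Kahn and Vu [7]. Lower-bounding a count through a planted distribution comes from Achlioptas and Coja-Oghlan [2]; see [11] for its use in recovery thresholds. We need a different conclusion: a ratio bound at a prescribed edge, with very small failure probability, under Gaussian observations that couple all edges.

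## 2 BACKGROUND

### 2.1 Embedding-based Models and EANA

There are $s$ disjoint tables of items. A record $x$ has one item $x_i$ from each table, together with arbitrary labels and other features. The model $\theta$ has one row per item and a dense block, all of arbitrary finite dimension.

Let $g(\theta,x)$ be the clipped gradient, scaled so that $\|g\|_2\le1$. We assume only that $g$ is measurable, is fixed before the data are drawn, and is supported on the dense block and the rows of $x$.

**Algorithm 1** EANA with Poisson sampling

**Require:** Dataset $D$, sampling rate $q$, number of steps $T$, noise multiplier $\sigma$, data-independent $\theta_0$.

For $t=0,\dots,T-1$:

1. Put each record in the batch $S$ independently with probability $q$.
2. Let $U_t$ be the set of items in $S$.
3. Let $Y_t=\sum_{y\in S}g(\theta_t,y)+\sigma Z$, where $Z$ is standard Gaussian on the dense block and the rows in $U_t$.
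4. Compute $\theta_{t+1}$ from $(U_r,Y_r)_{r\le t}$ by any fixed optimizer.

Thus every row that is looked up receives noise, even if its gradient happens to vanish. The number of epochs is $E=qT$. The *trajectory* is $(U_t,Y_t)_{t<T}$, and it determines every iterate.

### 2.2 Per-instance Privacy

**Definition 2.1** ([14]). EANA is *$(\varepsilon,\delta)$-private at $(D,x)$* if the laws $P,P^+$ of its trajectory on $D$ and on $D+x$ satisfy $P(\mathcal E)\le e^\varepsilon P^+(\mathcal E)+\delta$ and $P^+(\mathcal E)\le e^\varepsilon P(\mathcal E)+\delta$ for every event $\mathcal E$.

Both datasets are fixed in this definition, so the adversary may know them. As in [3], the guarantee is data-dependent.

### 2.3 Data Model

Fix constants $s\ge1$ and $A\ge2$. Each table has at most $n^A$ items and carries a probability distribution $\mu$. The dataset consists of $\mathrm{Poisson}(n)$ independent records from a law $\mathcal P$ that satisfies, for some $\omega\ge1$,

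$$\omega^{-1}\prod_i\mu(j_i)\le\mathcal P[x_1=j_1,\dots,x_s=j_s]\le\omega\prod_i\mu(j_i).\tag{2}$$

Put $B=qn\ge1$, $\ell=\log n$ and $p(j)=\min\{1,B\mu(j)\}$, so that $\Delta(x)=q^{-1}\prod_ip(x_i)$. Lower-order factors are collected in

$$F=\omega\,\ell\,\exp\!\big(E+\sqrt\ell/\sigma\big).$$

We have $F=n^{o(1)}$ when $\sigma$ is constant, $E=o(\log n)$ and $\omega=n^{o(1)}$.

Call an item $j$ *heavy* if $B\mu(j)\ge\omega\ell^2$, and *light* otherwise. For a heavy item, let $\kappa(j)$ be the total $\mu$-mass of the heavy items in its table. For a light item, let $\kappa(j)=\mu(j)|V(j)|$, where $V(j)$ is the set of items in its table that are at least as popular as $j$. In both cases $\kappa(j)\le1$. A record is *regular* if $\kappa(x_i)\ge F^{-2}$ for all $i$.

Almost all records are regular. If the $r$-th most popular item of a table is light and violates the condition, its mass is below $F^{-2}/r$. The violating heavy items have total mass below $F^{-2}$. Hence

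$$\mathcal P[x\text{ is not regular}]\le\omega sF^{-2}(2+A\ell)=O(1/\log n).$$

For uniform tables, and for Zipf's law $\mu(j)\propto1/j$, every record is regular once $n$ is large.

### 2.4 Tools

We call a probability *negligible* if it is $n^{-K}$ or less for every fixed $K$ and all large $n$. We regard repeated points of a Poisson process as distinct. We use independent marking and thinning, and the Mecke formula [8]: for a Poisson process $\Pi$ of intensity $\nu$ and a function $f\ge0$,

$$\mathbb E\sum_{\text{distinct }y_1,\dots,y_m\in\Pi}f(\Pi;y_1,\dots,y_m)=\int\mathbb Ef(\Pi+y_1+\dots+y_m;y_1,\dots,y_m)\,d\nu^m.$$

Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$. The Wills functional inequality [13] states that, for a finite set $\mathcal K$ of vectors,

$$\int\max_{h\in\mathcal K}\varphi(y-h)\,dy\le\exp\!\Big(\sigma^{-1}\,\mathbb E\max_{h\in\mathcal K}\langle Z,h\rangle\Big).\tag{3}$$

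**Lemma 2.2.** *Let $n\ge3$, $F\le n$, $K\ge1$ and $c=2+2\sqrt{2K}$. Let $f$ be the density of $V+\sigma Z$, with $V$ independent of $Z$. Let $f_h$ be its translate by a vector $h$ with $\|h\|\le2$. Then for every set $\mathcal E$,*

$$\int_{\mathcal E}f_h\le F^c\int_{\mathcal E}f+n^{-K},\qquad\Pr_{Y\sim f}\big[f_h(Y)<\tfrac12F^{-c}f(Y)\big]\le2n^{-K}.$$

*Proof.* Given $V$, the Gaussian log-likelihood ratio exceeds $2/\sigma^2+2\sqrt{2K\ell}/\sigma$ with probability at most $n^{-K}$. Since $F\le n$ forces $1/\sigma\le\sqrt\ell$, this threshold is at most $c\log F$. This proves the first bound. For the second, exchange $f$ and $f_h$ and apply the first bound to the displayed event. Its probability $u$ then satisfies $u\le u/2+n^{-K}$. □

## 3 PRIVACY OF THE FULL TRAJECTORY

A record is hidden at a step if the update has many explanations that do not use it. We will show that adding the rows of $x$ to a batch multiplies the weighted number of explanations by at least $\Delta(x)/F^{O(1)}$.

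**Theorem 3.1.** *In the setting of Section 2, there is a constant $C=C(s,A)$ such that the following holds whenever $n\ge C$ and $B\ge F^C$. Let $x$ be a regular record with $\Delta(x)\ge F^C$. With probability at least $1-n^{-A-1}$ over $D$, EANA is $(\varepsilon,\delta)$-private at $(D,x)$, where*

$$\varepsilon=\sqrt{F^C/\Delta(x)},\qquad\delta=n^{-A}.$$

*With probability at least $1-n^{-A}$, the same guarantee holds at $(D-x,x)$ for all such records $x\in D$ simultaneously.*

### 3.1 Counting Explanations

Take $k$ parts of $m+1$ vertices each. A *tuple* has one vertex from each part. In the *background* hypergraph, each tuple carries an independent $\mathrm{Poisson}(\lambda)$ number of edges. Each edge $e$ has an independent vector $g_e$ of norm at most one, whose law may depend on its tuple. Write $g(M)=\sum_{e\in M}g_e$.

For a tuple $a$, an *$a$-matching* is a perfect matching of the vertices outside $a$. The law $\mathbb P_a$ is defined as follows. Plant an $a$-matching $M$ of new edges, with tuples chosen uniformly among the $(m!)^{k-1}$ possibilities and with independent vectors. Observe the resulting hypergraph $G$ and the vector $Y=g(M)+\sigma Z$. Define

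$$w(a;h)=\sum_{a\text{-matchings }M'\subseteq G}\varphi\big(Y-h-g(M')\big),\qquad w(a)=w(a;0).$$

Let $w_*$ be the sum of $\varphi(Y-g(M'))$ over the perfect matchings $M'$ of all vertices.

**Lemma 3.2.** *For all $k,K\ge1$ there is a constant $C_0$ with the following property. Suppose $n\ge C_0$, and both $m$ and $\Gamma=\lambda m^{k-1}$ lie in $[F^{C_0},n]$. Then for every tuple $a^\circ$,*

$$\mathbb P_{a^\circ}\big[w_*\ge F^{-C_0}\,\Gamma\,w(a^\circ)\big]\ge1-n^{-K}.$$

*Proof.* Let $N_m=(m!)^{k-1}\lambda^m\ge(\Gamma e^{1-k})^m$. By the Mecke formula, $(G,Y)$ has density $w(a)/N_m$ under $\mathbb P_a$, relative to the background law times Lebesgue measure. Given $(G,Y)$, the planted matching has law $\pi(M)=\varphi(Y-g(M))/w(a)$. Given $G$ alone, it is uniform on the $a$-matchings.

Put $K'=K+k+4$ and $\rho=F^{-c}/2$, with $c$ given by Lemma 2.2 for $K'$. Steps 1 and 2 work under $\mathbb P_a$ for an arbitrary tuple $a$.

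**Step 1: most edges of the matching remain uncertain.** Let $\pi_e$ be the posterior probability that $e\in M$. Call $e$ *likely* if $\pi_e>\ell^{-2}$. We claim that, except with negligible probability,

$$\sum_{e\text{ likely}}\pi_e\le m/8.\tag{4}$$

Let $\Phi$ be the number of $a$-matchings. The hypergraph has density $\Phi/N_m$ relative to the background, so $\mathbb P_a[\Phi<e^{-m}N_m]\le e^{-m}$. Also, except with negligible probability, every vertex lies in at most $2\Gamma$ edges that avoid $a$.

Fix a hypergraph with this degree bound and with $\Phi\ge e^{-m}N_m$. Maximizing separately at each vertex of the first part gives

$$\mathbb E\max_M\langle Z,g(M)\rangle\le m\sqrt{2\log(2\Gamma)}\le2m\sqrt\ell.$$

Given $G$, the density of $Y$ is $w(a)/\Phi$. So (3) gives

$$\mathbb E\big[\max_M\pi(M)\mid G\big]=\Phi^{-1}\int\max_M\varphi(y-g(M))\,dy\le F^{2m}/\Phi.$$

By Markov's inequality, except with probability $e^{-m}$,

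$$\max_M\pi(M)\le(e^{k+1}F^2/\Gamma)^m.$$

Each vertex lies in at most $\ell^2$ likely edges. Choosing an edge at each vertex of the first part, we see that at most $(4\Gamma)^m(\ell^2/\Gamma)^{m/16}$ matchings contain $m/16$ or more likely edges. If $C_0\ge50$, their total posterior probability is at most $(4e^{k+1}/F)^m$, which is below $1/16$ for large $n$. The posterior mean number of likely edges is therefore at most $m/16+m/16$. This proves (4).

**Step 2: an uncovered vertex can be moved.** Fix a part $i<k$, let $v=a_i$, and let $u\ne v$ be another vertex of that part. Let $a'$ be $a$ with $v$ replaced by $u$. Let $G^-$ consist of the edges that avoid both $a$ and $u$.

We generate the relevant edges at $u$ and $v$ together. For each $(k-1)$-tuple $\tau$ from the other parts that avoids $a$, draw $\mathrm{Poisson}(2\lambda)$ *stubs* $z=(\tau,h,h')$. The vectors $h$ and $h'$ are independent and have the laws belonging to $(\tau,u)$ and $(\tau,v)$. A fair coin turns the stub into an edge at $u$ with vector $h$, or an edge at $v$ with vector $h'$. The planted edge at $u$ is one additional stub, with an independent second vector.

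For a stub $z$, put

$$f_z=\sum_{M'}\varphi(Y-h-g(M')),\qquad f'_z=\sum_{M'}\varphi(Y-h'-g(M')),$$

where $M'$ ranges over the perfect matchings in $G^-$ of the vertices outside $a$, $u$ and $\tau$. Then

$$w(a)=\sum_{z\to u}f_z,\qquad w(a')=\sum_{z\to v}f'_z.$$

Call $z$ *balanced* if $f'_z\ge\rho f_z$.

Condition on $G^-$ and on the planted stub $z$. The rest of the planted matching is uniform over the matchings $M'$ above. Thus $Y$ has density proportional to $f_z$, and $f'_z$ is the translate of $f_z$ by $h'-h$. By Lemma 2.2, the planted stub is unbalanced with probability at most $2n^{-K'}$.

Given $G^-$, $Y$, and all stubs with their destinations, a stub $z\to u$ is the planted one with probability $f_z/w(a)$. By Markov's inequality, except with probability $8n^{-K'}$, unbalanced stubs contribute at most $w(a)/4$ to $w(a)$.

Let $\mathcal A_u$ be the event that the balanced stubs $z\to u$ with $f_z\le\ell^{-2}w(a)$ contribute at least $w(a)/2$. We claim that

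$$\Pr\big[\mathcal A_u\text{ and }w(a')<\rho\,w(a)/8\big]\le e^{-\ell^2/144}.\tag{5}$$

Condition on $G^-$, $Y$, the stubs, and which stub is planted. The coins of the other stubs are still fair and independent. Let $J$ be the sum of $f_z$ over all balanced stubs, and let $J_0$ be the part of $J$ made of terms at most $2\ell^{-2}J$. Neither sum depends on the coins.

On the event in (5), the balanced stubs sent to $v$ have total $f$-weight below $w(a)/8$. It follows that $w(a)/2\le J\le9w(a)/8$, and then that $J_0\ge w(a)/2\ge4J/9$. So each term of $J_0$ is at most $4.5\,\ell^{-2}J_0$, and less than $J_0/4$ is sent to $v$. Whenever $J_0\ge4J/9$, the expected amount sent to $v$ is at least $3J_0/8$ for large $n$, even without the planted stub. Hoeffding's inequality gives (5).

Call the tuple $a$ *good* if both of the following hold.

- In each part $i<k$, at least $m/2$ choices of $u$ give $w(a')\ge\rho\,w(a)/8$.
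- Every edge $e$ with tuple $a$ satisfies $w(a;g_e)\ge\rho\,w(a)$.

Under (4), at least $m/2$ vertices of each part have posterior mass at most $1/4$ on likely edges. For such a vertex $u$, the event $\mathcal A_u$ holds unless unbalanced stubs contribute more than $w(a)/4$. This and (5) control the first condition.

For the second condition, the edges with tuple $a$ are independent of $Y$ and of the edges that avoid $a$. Their expected number is $\lambda\le n$, and Lemma 2.2 applies to each of them. A union bound gives

$$\mathbb P_a[a\text{ is not good}]=O(n^{1-K'}).\tag{6}$$

**Step 3: completing the matching.** Let $c_0=(\rho/8)^{k-1}$. If $C_0$ is large, then $1/c_0\le n$. On the event $w(a)\ge c_0w(a^\circ)$, the density of $\mathbb P_{a^\circ}$ is at most $1/c_0$ times that of $\mathbb P_a$. Summing (6) over all $(m+1)^k$ tuples gives

$$\mathbb P_{a^\circ}\big[\text{some }a\text{ with }w(a)\ge c_0w(a^\circ)\text{ is not good}\big]=O(n^{-K-2}).\tag{7}$$

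Let $v$ be the last vertex of $a^\circ$, and let $\mathcal T$ be the set of tuples $a\ni v$ with $w(a)\ge c_0w(a^\circ)$. Outside the event in (7), we can move the uncovered vertex in parts $1,\dots,k-1$ in turn. Hence $|\mathcal T|\ge(m/2)^{k-1}$.

The set $\mathcal T$ depends only on $Y$ and on the edges that avoid $v$. The edges at $v$ are independent of these. So, except with negligible probability, if $\mathcal T$ is this large then at least $\Gamma/2^k$ edges have their tuple in $\mathcal T$. Outside the event in (7), such an edge $e$ with tuple $a$ contributes $w(a;g_e)\ge\rho c_0w(a^\circ)$ to $w_*$. Therefore $w_*\ge2^{-k}\rho c_0\Gamma w(a^\circ)$, which proves the lemma for large $C_0$. □

### 3.2 One Training Step

For the analysis, we also fill the untouched coordinates of $Y_t$ with independent $\mathcal N(0,\sigma^2)$ noise, which the optimizer ignores. The true trajectory is a function of this padded one.

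Run EANA on $D+x$. At the model $\theta_t$, let $P_t$ be the law of $(U,Y)$ when the batch is a Poisson sample $S$ of $D$. Let $P_t^*$ be its law when the batch is $S+x$.

**Lemma 3.3.** *For every $K\ge1$ there is a constant $C_1=C_1(s,A,K)$ with the following property. Suppose $n\ge C_1$, $x$ is regular, and $B,\Delta(x)\ge F^{C_1}$. Put*

$$\Lambda=\frac{F^{C_1}}{q\Delta(x)},\qquad b_t=\sup_{\mathcal E}\big(P_t^*(\mathcal E)-\Lambda P_t(\mathcal E)\big).$$

*Then $\mathbb Eb_t\le n^{-K}$ for every $t<T$, where the expectation is over $D$ and the earlier steps.*

*Proof.* Since $\Delta(x)\le1/q\le n$, we have $q\le1/2$ and $F^{C_1}\le n$. Let $I$ be the set of tables in which $x_i$ is light, let $k=|I|$, and let $X=\{x_i:i\in I\}$. Assume for now that $k\ge1$. Put $V_i=V(x_i)$ for $i\in I$. By regularity, $|V_i|\ge BF^{-4}$.

**Step 1: records independent of the model.** Split $D$ into $D_1$ and $D_2$ by fair coins. The records of $D_1$ that were never sampled before step $t$ form a Poisson process independent of $\theta_t$. Its intensity is at least $\frac12e^{-2E}n\mathcal P$.

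Keep only the records whose items in the tables of $I$ (their *$I$-items*) lie in $\prod_{i\in I}V_i$ and whose other items are heavy. By (2) and regularity, we can thin these records to a Poisson process $\Pi\subseteq D$, still independent of $\theta_t$, that gives each tuple of $\prod_iV_i$ the same mass

$$\lambda_0=nF^{-2s-5}\prod_{i\in I}\mu(x_i).$$

The expected number of records sampled from $\Pi$ satisfies

$$BF^{-4s-5}\le q\lambda_0\prod_{i\in I}|V_i|\le BF^{-7}.\tag{8}$$

**Step 2: the hidden part of the batch.** Among the records of $S\cap\Pi$ that avoid $X$, let $H=H(S)$ consist of those that share no $I$-item with another one. Let $m=|H|$, let $W$ be the set of $I$-items of $H$, and let $R=S\setminus H$. Let $G$ consist of the records in $\Pi\setminus R$ whose $I$-items all lie in $W\cup X$.

Except with negligible probability, $BF^{-4s-6}\le m\le B$. To see this, note that the number of sampled records of $\Pi$ that avoid $X$ is concentrated, with mean within a factor $2^s$ of the middle term of (8). Reveal these records one at a time. Each meets an earlier one with probability $O(F^{-3})$, and each such meeting removes at most $s+1$ records from $H$. By a Chernoff bound, at least half of them remain.

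Now condition on $\theta_t$, $R\cap\Pi$ and $W$. Replacing the tuples of $H$ by any other perfect matching of $W$ changes neither these data nor the probability of the configuration. So the tuples of $H$ form a uniformly random matching. The unsampled records of $\Pi$ form an independent Poisson process.

Thus $(G,\,g(H)+\sigma Z)$ has exactly the law $\mathbb P_{a^\circ}$ of Lemma 3.2, with $a^\circ=X$, rate $\lambda=(1-q)\lambda_0$, and vectors $g(\theta_t,\cdot)$. The bounds on $m$ give

$$F^{-s(4s+6)}\Delta(x)\le\lambda m^{k-1}\le n.$$

Apply Lemma 3.2 with $K+2$. For a suitable constant $C_2$, the following three statements hold together with probability at least $1-2n^{-K-2}$.

- (a) $R$ touches every heavy item.
- (b) Each item of $X$ occurs in at most $\ell^2$ records of $R\cap\Pi$.
- (c) $w_*\ge F^{-C_2}\Delta(x)\,w(X)$.

For (a), note that $R\supseteq S\cap D_2$, and that the number of records of $S\cap D_2$ containing a given heavy item is Poisson with mean at least $\ell^2/2$. For (b), the count is Poisson with mean at most one, by (8) and $|V_i|\ge BF^{-4}$.

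**Step 3: comparing densities.** Fix $\theta_t$, $D$ and $\Pi$. Let $P^0$ be the law of the step when $x$ joins the batch but contributes a zero gradient. Restrict $P^0$ to the event (a)–(c), and put $\zeta=q/(1-q)$.

Group the batches according to $(R,W)$. The restricted density at $(U,Y)$ is at most

$$\sum_{(R,W)}\Pr[S=R]\,\zeta^m\,w(X)\,\mathbf 1_{(c)}\;\le\;\frac{F^{C_2}}{q\Delta(x)}\sum_{(R,W)}\sum_M\Pr[S=R\cup M]\,\varphi\big(Y-g(R\cup M)\big).\tag{9}$$

Here the weights are evaluated at $Y-g(R)$. The outer sums run over attainable pairs that satisfy (a) and (b), and for which $W$, $X$ and the items of $R$ make up $U$. The inner sum runs over the perfect matchings $M\subseteq G$ of $W\cup X$, which have $m+1$ records. By (a), each batch $S'=R\cup M$ touches exactly $U$.

A batch $S'$ occurs in (9) at most $(\ell^2+1)^s$ times. Indeed, the records of $R\cap\Pi$ that avoid $X$ also avoid $W$, and each of them meets another such record. So the records of $M$ that avoid $X$ are exactly $H(S')$. The rest of $M$ is specified by choosing the record that covers each item of $X$, and (b) limits these choices. Finally, $S'$ and $M$ determine $R$ and $W$.

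Hence the restricted measure is at most $\Lambda_0P_t$, where

$$\Lambda_0=\frac{(\ell^2+1)^sF^{C_2}}{q\Delta(x)}\ge1.$$

If $k=0$, the same conclusion follows by taking $R=S$ and restricting to (a) alone.

Restoring the gradient of $x$ shifts $Y$ by a vector of norm at most one. Lemma 2.2, applied given $U$, yields $P_t^*(\mathcal E)\le F^cP^0(\mathcal E)+n^{-K-1}$ for a constant $c$. For large $C_1$ we have $F^c\Lambda_0\le\Lambda$ and $F^c\le n$. Therefore $\mathbb Eb_t\le3n^{-K-1}\le n^{-K}$. □

### 3.3 Composition

*Proof of Theorem 3.1.* Apply Lemma 3.3 with $K=2A+3$. On $D$ the transition law is $P_t$, and on $D+x$ it is $(1-q)P_t+qP_t^*$. Define an ideal process by replacing $P_t^*$, at every model, with the probability measure

$$P_t^\circ=\min(P_t^*,\Lambda P_t)+b_tP_t\le2\Lambda P_t.$$

Couple the two processes until their first disagreement. This shows that the ideal trajectory and the trajectory on $D+x$ have total variation distance at most $\beta(D)=q\sum_t\mathbb E[b_t\mid D]$. Since $E\le\ell$, we have $\mathbb E\beta\le\ell n^{-K}$. So $\beta(D)\le n^{-A-1}$, except with probability $n^{-A-1}$.

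Fix such a $D$, and put $\eta=2q\Lambda=2F^{C_1}/\Delta(x)$. For large $C$ we have $\eta\le1/36$. The likelihood ratio of one ideal step against $P_t$ is $1+\xi$, where under $P_t$

$$\mathbb E\xi=0,\qquad|\xi|\le\eta,\qquad\mathbb E\xi^2\le q\eta.$$

Let $\alpha=\eta^{-1/2}$, so that $6\le\alpha\le1/(6\eta)$. Taylor's theorem gives $\mathbb E(1+\xi)^{\pm\alpha}\le1+3\alpha^2q\eta\le e^{3q}$. The likelihood ratio $\mathcal L$ of the whole trajectory therefore satisfies $\mathbb E\mathcal L^{\pm\alpha}\le e^{3E}$ under the run on $D$.

By Markov's inequality, the privacy loss in either direction exceeds

$$\varepsilon_0=2\sqrt\eta\,\big(3E+(A+1)\ell\big)$$

with probability at most $e^{3E-(\alpha-1)\varepsilon_0}\le n^{-A-1}$. For large $C$, $\varepsilon_0\le\sqrt{F^C/\Delta(x)}\le1$. Passing from the ideal process to the real one adds at most $3\beta(D)$ to $\delta$. This proves the first claim.

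By the Mecke formula, the expected number of eligible records $x\in D$ for which the guarantee fails at $(D-x,x)$ is at most $n\cdot n^{-A-1}$. This proves the second claim. □

**Remark 1:** For DP-SGD, the same composition argument gives $\varepsilon\le F^{O(1)}\sqrt q$. Up to powers of $F$, sparse noise multiplies this bound by $\prod_ip(x_i)^{-1/2}$. Our theorem and Theorem 3.1 of [3] have different scopes. Theirs needs no randomness in the data, but it covers only the final model under a linear loss, and its bound grows with the number of nonzero gradient coordinates.

**Remark 2:** Item counts alone cannot replace the assumption on the data. Let $s=2$, let $D$ contain $N$ copies of the pair $(j,j)$ for every $j$, and let $x=(1,2)$. On $D$, the touched rows of the two tables always agree. On $D+x$, they disagree with probability at least $q(1-q)^N$ per step. If $q\le1/2$ and $N\le1/q$, membership is revealed with constant probability in one epoch. Random data with the same expected counts has $\Delta=qN^2$, which can be large.

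## 4 ATTACKS

The attacks in this section use only the sets $U_t$. They therefore apply to every loss and every noise level.

### 4.1 Membership Inference

**Theorem 4.1.** *In the setting of Section 2, let $n\ge3$, fix a record $x$, and put $Q=\ell(s\omega)^s$. With probability at least $1-1/\ell$ over $D$, the following statements hold.*

1. *The event that some $U_t$ contains all items of $x$ has probability at most $EQ\Delta(x)$ on $D$, and at least $1-e^{-E}$ on $D+x$.*
2. *If $Q\prod_ip(x_i)\le1/2$ and EANA is $(\varepsilon,\delta)$-private at $(D,x)$, then*

$$\varepsilon^2+4\delta\ge\min\Big\{1,\frac{E}{32(1+Q\Delta(x))}\Big\}.$$

*Proof.* Let $\pi$ be the probability, given $D$, that a batch touches all items of $x$. Consider only the items of $x$ with $B\mu(j)<1$. If all of them are touched, they can be partitioned into blocks that lie in distinct sampled records. The expected number of sampled records containing a block $z$ is at most $\omega B\prod_{j\in z}\mu(j)\le\omega\prod_{j\in z}p(j)$.

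There are at most $s^s$ partitions, so the Mecke formula gives $\mathbb E\pi\le(s\omega)^sq\Delta(x)$. Hence $\pi\le Qq\Delta(x)$ with the stated probability. Claim 1 follows from a union bound over steps, and from the fact that $x$ is sampled with probability at least $1-e^{-E}$.

On $D+x$, the probability per step is $\pi^+=\pi+q(1-\pi)$. Under the hypothesis of claim 2, $\pi\le1/2$. The squared Hellinger distance between the two indicators is then at least

$$\tfrac12\big(\sqrt{\pi^+}-\sqrt\pi\big)^2\ge\frac{q^2}{32(\pi+q)}.$$

The indicators are independent across steps. So the squared Hellinger distance $h^2$ between the trajectories satisfies $2h^2\ge\min\{1,Tq^2/(32(\pi+q))\}$.

Conversely, let $f,f'$ be the two densities. Where $f\ge f'$, comparing both with $\min(f,e^\varepsilon f')$ gives

$$(\sqrt f-\sqrt{f'})^2\le2(f-e^\varepsilon f')_++\varepsilon^2f/2.$$

Integrating this bound and its symmetric counterpart gives $2h^2\le4\delta+\varepsilon^2$. □

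### 4.2 Reconstruction

Fix $\gamma\in(0,1)$, and call an item *rare* if $p(j)\le n^{-\gamma}$. A *pattern* is a set $y$ of rare items from distinct tables with $q^{-1}\prod_{j\in y}p(j)\le n^{-\gamma}$. If $\Delta(x)\le n^{-(s+1)\gamma}$, the rare items of $x$ form a pattern.

The attack lists every pattern contained in at least $r=\lceil2(s+1)(A+1)/\gamma\rceil$ of the sets $U_t$. It needs $\mu$, but no record of $D$. Enumerating the subsets of size at most $s$ of each $U_t$ takes polynomial time.

**Theorem 4.2.** *In the setting of Section 2, suppose $q\le n^{-\gamma}$ and $E(s\omega\ell^2)^s\le n^{\gamma/2}$, and let $n$ be large. The attack lists every pattern contained in a record that was sampled at least $r$ times. With probability at least $1-n^{-A}$, every listed pattern is contained in a single record of $D$.*

*Proof.* The first claim is immediate. For a set $z$ of items from distinct tables, write $\mu(z)=\prod_{j\in z}\mu(j)$, and let $c(z)$ be the number of records containing $z$. By Poisson tail bounds and a union bound, except with negligible probability every nonempty $z$ satisfies

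$$q\,c(z)\le\omega\ell^2\max\{q,B\mu(z)\}.$$

Fix such a dataset, and a pattern $y$ that lies in no record. To touch all of $y$, a batch must cover a partition of $y$ into at least two blocks by distinct records. For a given partition, this has probability at most $\prod_zq\,c(z)$.

We claim that $\prod_z\max\{q,B\mu(z)\}\le qn^{-\gamma}$. Each factor is at most $n^{-\gamma}$, so the claim holds if some factor equals $q$. Otherwise the product is at most $\prod_{j\in y}p(j)\le qn^{-\gamma}$.

The expected number of steps that touch all of $y$ is therefore at most $E(s\omega\ell^2)^sn^{-\gamma}\le n^{-\gamma/2}$. The steps are independent given $D$, so $y$ is listed with probability at most $n^{-r\gamma/2}$. A union bound over at most $(2n^A)^s$ patterns completes the proof. □

**Corollary 4.3.** *Fix $s\ge2$, $\sigma>0$ and $\gamma\in(0,1)$. Suppose each table has $d\le n$ items, $\mu$ is uniform, and $\omega=n^{o(1)}$. Suppose $n^\gamma\le B\le dn^{-\gamma}$, $E\to\infty$ and $E=o(\log n)$. Put $N=n/d$. The following statements hold with probability $1-o(1)$.*

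1. *If $(d/B)^{s-1}\le Nn^{-\gamma}$, then EANA is $(n^{-\gamma/2+o(1)},n^{-A})$-private at $(D-x,x)$ for every $x\in D$.*
2. *If $(d/B)^{s-1}\ge Nn^{\gamma}$, then the attack lists the complete item tuples of a $1-o(1)$ fraction of the records, and no false tuple.*

*Proof.* Every record is regular, every item is rare, $F=n^{o(1)}$, and $\Delta=N(B/d)^{s-1}$. Apply Theorems 3.1 and 4.2. Since $E\to\infty$, all but a vanishing fraction of the records are sampled at least $r$ times. □

Up to $n^{o(1)}$, the ratio $d/B$ is the saving in rows written per step. For example, take $s=2$ and $d=n^{2/3}$. Almost every record then has an item pair that no other record shares. Even so, EANA can write fewer rows than DP-SGD by a factor $n^{1/3-\gamma}$ while its whole trajectory protects every record. The safe saving $N^{1/(s-1)}$ shrinks quickly as records get longer.

## 5 CONCLUSION

For random data with nearly independent items and $o(\log n)$ epochs, the cover number decides whether the visible trajectory of EANA protects a typical record. Above the threshold, constant noise gives a guarantee for any loss, even against an adversary who knows the other records. Below it, the used rows reveal the record's rare items at every noise level.

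The positive result is asymptotic and per-instance. It does not give worst-case differential privacy, and its constants do not certify any particular deployment. Its bound is exponential in the number of epochs, because the proof uses only records that have not yet been sampled. Whether this dependence can be reduced to $\sqrt E$, which would match Theorem 4.1, remains open.
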